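# A Short Proof of the Condition Number Bound for Balancing Domain Decomposition by Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the algebraic condition number bound of Mandel and Dohrmann for the two-level BDDC preconditioner for symmetric positive definite systems. Both eigenvalue bounds follow from evaluating one quadratic polynomial at two points. The hypotheses are the original ones, including one that was used tacitly and cannot be dropped: all coarse values are attained by global vectors. The bound $5N_E\max\{2+2\omega_0,\omega_1\}$ is replaced by the smaller quantity $\max\{1,N_E\omega_0\}$. For scalar second-order problems with uniformly bounded coefficient contrast, quasi-uniform coarse and fine meshes, and counting weights, the estimate $C(1+\log^2(H/h))$ is then derived without fractional norms, for corner constraints in 2D and face constraints in 2D and 3D.

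**Keywords.** BDDC, iterative substructuring, condition number, jump operator, Hardy inequality

**AMS Subject Classification.** 65N55, 65F10, 65N30

## 1 Introduction

The aim of this paper is to prove the main theorem of Mandel and Dohrmann [9, Theorem 4] directly from the equations that define the preconditioner. We apply the preconditioner to the residual of an eigenvector and test these equations twice. This gives the energy of one vector and the energy of its jump, and the theorem follows by comparing the two.

The method, now called BDDC, is due to Dohrmann [4]. The analysis in [9] verifies the three hypotheses of the abstract Schwarz theorem of Dryja and Widlund [6]. Mandel, Dohrmann, and Tezaur [10], Li and Widlund [8], and Brenner and Sung [2] later treated the coarse and local problems as a single partially assembled problem. We use that formulation too.

The shortest argument we know is that of Mandel and Sousedík [11], [12, Lemma 4.1 and Theorem 4.1]. One Cauchy–Schwarz argument bounds the eigenvalues from below by one, and a second bounds them from above by the squared norm of the averaging operator. The equality of the norms of complementary projections then converts the average into the jump, which is the quantity measured by $\omega_0$. The first two steps can also be obtained from Schwarz theory [13] or from the fictitious space lemma [14]; see [15] for a recent account of the latter.

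Here one identity, equation (13), replaces all three steps. It needs no abstract lemma, no Cauchy–Schwarz inequality, and no theorem on projections. The bound by the norm of the jump is known [10, 12], so the contribution is the shorter route to it. The computation is related to the planar proof of the projection identity by Xu and Zikatanov [18]; see also Szyld [16].

We also prove the two scalar finite element estimates of [9], without quoting the face and edge lemmas on which they rest there. The ingredients are classical. They are a cutoff function with gradient of order $1/r$, as in Dryja, Smith, and Widlund [5] and [17, Section 4.6], extension in $H^1$ in place of trace norms, as in Klawonn, Rheinbach, and Widlund [7], and local means, as in Clément [3]. We combine them so that one construction covers faces, edges, and corners in both dimensions. The application to plates in [9] is not treated.

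Section 2 defines the method, and Section 3 proves the algebraic bound. Section 4 gives two examples concerning its hypotheses. Section 5 contains the finite element estimates.

## 2 Formulation of the method

### 2.1 Matrix components and assumptions

As in [9], each substructure $i=1,\dots,N$ has the following components.

- A symmetric positive semidefinite stiffness matrix $K_i$, and a map $R_i$ from global to local degrees of freedom (dofs), with
$$R_iR_i^T=I,\qquad K=\sum_i R_i^TK_iR_i\ \text{ positive definite on }\mathbb R^n. \tag{1}$$
- A weight matrix $W_i$, not necessarily diagonal, with
$$\sum_i R_i^TW_iR_i=I. \tag{2}$$
- A restriction $R_{Ii}$ to the interior dofs, and a constraint matrix $C_i$, with
$$R_{Ii}R_{Ii}^T=I,\qquad R_{Ii}R_iR_j^T=0\quad(j\ne i),\qquad C_iR_{Ii}^T=0. \tag{3}$$
- A map $R_{ci}$ from global to local coarse dofs, with
$$\forall v\in\mathbb R^n\ \ \exists u_c\ \ \forall i:\quad C_iR_iv=R_{ci}u_c. \tag{4}$$

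Two more assumptions are needed only to reach the constant $\omega_0$ of [9]:
$$C_iz=0\implies C_jR_jR_i^TW_iz=0\quad\forall j, \tag{5}$$
$$\forall u_c\ \ \exists v\in\mathbb R^n\ \ \forall i:\quad C_iR_iv=R_{ci}u_c. \tag{6}$$

Assumptions (1)–(5) are those listed in [9, Section 3.1]. Assumption (6) holds whenever the coarse dofs are linearly independent functionals on $\mathbb R^n$. It is used tacitly in [9], where equation (34) of that paper is applied to an arbitrary coarse function. The theorem is false without it; see Section 4.

Let $\mathcal N_j=\{i:R_jR_i^T\ne0\}$. This set consists of $j$ and its neighbors, that is, the substructures that share dofs with it. Put $N_E=\max_j|\mathcal N_j|$.

Vectors in $\operatorname{range}R_{Ii}^T$ are called *interior*. Vectors in $H_i=\{u:R_{Ii}K_iu=0\}$ are called *discrete harmonic*. Let $P$ be the $K$-orthogonal projection onto the span of all $R_i^Tt$ with $t$ interior, and let $V=\operatorname{range}(I-P)$. Put
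$$D_{ji}=R_j(I-P)R_i^TW_i .$$

We need the usual facts about static condensation:
$$R_iV\subset H_i,\qquad R_iPu\text{ is interior},\qquad (I-P)R_i^TW_it=0\ \text{ for interior }t, \tag{7}$$
$$D_{ji}=0\quad\text{for } i\notin\mathcal N_j. \tag{8}$$
To check them, let $t$ be interior on substructure $i$. By (1) and (3), $R_jR_i^Tt$ equals $t$ for $j=i$ and vanishes otherwise. This gives the second statement in (7). It also gives $t^TK_iR_iv=(R_i^Tt)^TKv$, and hence the first. Applying (2) to $R_i^Tt$ gives $R_i^TW_it=R_i^Tt$, and hence the third. For (8), suppose that $R_ju=0$. Then $t=R_j(I-P)u$ is both interior and discrete harmonic, so $\|R_j^Tt\|_K^2=t^TK_jt=0$ and $t=0$.

### 2.2 The preconditioner

For tuples $w=(w_1,\dots,w_N)$ of local vectors, write
$$a(w,t)=\sum_i w_i^TK_it_i,\qquad |w|^2=a(w,w)=\sum_i|w_i|_{K_i}^2 .$$
A tuple is discrete harmonic if all its components are. The restriction, the average, and the jump are
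$$Rv=(R_iv)_i,\qquad Ew=(I-P)\sum_iR_i^TW_iw_i,\qquad Jw=w-REw.$$
The $j$-th component of the jump is thus $J_jw=w_j-\sum_iD_{ji}w_i$. Let
$$X=\{w:\ \exists u_c\ \forall i:\ C_iw_i=R_{ci}u_c\}.$$
By (4), (2), and (1),
$$Rv\in X,\qquad ERv=v,\qquad |Rv|^2=v^TKv\qquad\text{for } v\in V. \tag{9}$$

Let $Z\subset X$ consist of the tuples with $C_iz_i=0$ for all $i$. Let $Y$ consist of the tuples $y\in X$ in which each $y_i$ has minimal energy for its value of $C_iy_i$. Then $X=Y+Z$, and the first-order condition for the minimum is $a(Y,Z)=0$.

The preconditioner maps a residual $r$ to $Mr=E(y+z)$, where
$$y\in Y:\ \ a(y,t)=r^TEt\ \ \forall t\in Y,\qquad\quad z\in Z:\ \ a(z,t)=r^TEt\ \ \forall t\in Z. \tag{10}$$
The first problem is the coarse problem, and the second splits into the $N$ substructure problems. They are the Schwarz subproblems of [9, (2) and (18)–(21)], written for the vectors that parametrize the subspaces. As in [9], they are assumed to be uniquely solvable, so that $M$ is defined. The condition number $\kappa$ is the ratio of the extreme eigenvalues of $MK$ on $V$.

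## 3 Algebraic condition number bounds

Let $\omega,\omega_0,\omega_1\in[0,\infty]$ be the least constants such that the following hold for all substructures, all discrete harmonic tuples $w$, and all $z\in H_i$:
$$
\begin{aligned}
|J_jw|_{K_j}^2&\le\omega\sum_{i\in\mathcal N_j}|w_i|_{K_i}^2&&\text{if } w\in X,\\
|J_jw|_{K_j}^2&\le\omega_0\,|w|^2&&\text{if } C_jJ_jw=0,\\
\sum_j|D_{ji}z|_{K_j}^2&\le\omega_1\,|z|_{K_i}^2&&\text{if } C_iz=0 .
\end{aligned}
$$
The last two are the constants of [9, Theorem 4].

**Theorem 1** *Suppose that (1)–(4) hold and that the problems (10) are uniquely solvable. Then every eigenvalue $\lambda$ of $MK$ on $V$ satisfies*
$$1\le\lambda\le\max\{1,N_E\,\omega\}.$$
*If (5) and (6) also hold, then $\omega\le\omega_0$, and therefore*
$$\kappa\le\max\{1,N_E\,\omega_0\}\le5N_E\max\{2+2\omega_0,\omega_1\}. \tag{11}$$

**Remark 2** The right-hand side of (11) is the bound of [9]. The constant $\omega_1$ plays no part in the proof.

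**Proof of Theorem 1.** Since $X=Y+Z$ and $a(Y,Z)=0$, the sum $x=y+z$ of the solutions of (10) satisfies
$$a(x,t)=r^TEt\quad\forall t\in X,\qquad\quad Mr=Ex. \tag{12}$$
For two residuals, this gives $r^TMr'=a(x,x')$. So $M$ is symmetric, and $MK$ has real eigenvalues. Tuples $t$ with interior components lie in $Z$ by (3) and have $Et=0$ by (7), so $x$ is discrete harmonic.

Let $MKv=\lambda v$ with $v\in V$ and $v^TKv=1$. Take $r=Kv$, so that $Ex=\lambda v$. Testing (12) with $t=x$ and with $t=Rv$, and using (9), we get $a(x,x)=\lambda$ and $a(x,Rv)=1$. Hence
$$|x-sRv|^2=\lambda-2s+s^2\qquad\text{for all real } s. \tag{13}$$
The discrete harmonic tuple $w=x-Rv\in X$ has the jump $Jw=x-\lambda Rv$. Taking $s=1$ and $s=\lambda$ in (13) gives
$$|w|^2=\lambda-1,\qquad\quad |Jw|^2=\lambda(\lambda-1).$$
The first equality shows that $\lambda\ge1$. Each $i$ lies in at most $N_E$ of the sets $\mathcal N_j$, so summing the inequality that defines $\omega$ gives $|Jw|^2\le N_E\,\omega|w|^2$. Thus either $\lambda=1$ or $\lambda\le N_E\,\omega$.

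To compare $\omega$ with $\omega_0$, let $w\in X$ be discrete harmonic. By (6), $w=Ru+z$ with $u\in\mathbb R^n$ and $z\in Z$. We have $C_jR_jP=0$ by (7) and (3). So (2) and (5) give
$$C_jR_jEw=C_jR_ju=C_jw_j,$$
that is, $C_jJ_jw=0$. By (8), $J_jw$ does not change when the components $w_i$ with $i\notin\mathcal N_j$ are set to zero. The inequality that defines $\omega_0$, applied to this truncated tuple, gives $\omega\le\omega_0$. ∎

## 4 Examples concerning the assumptions

The two examples below are not used in the proofs. They show that assumption (6) and our reading of $N_E$ are already needed for the bound of [9].

*Assumption (6) cannot be dropped.* Take $N=n=2$, $R_i=I$, $W_i=I/2$, no interior dofs, and $C_i=[1\ \ 0]$. Leave the two coarse dofs unlinked by setting $R_{c1}=[1\ \ 0]$ and $R_{c2}=[0\ \ 1]$. Let
$$K_1=I,\qquad K_2=\begin{bmatrix}1+\tau&-1\\-1&1\end{bmatrix},\qquad\tau>0.$$
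Then (1)–(5) hold and $\omega_1=1/2$. The condition $C_jJ_jw=0$ means that $w_1=(c,s)$ and $w_2=(c,s')$. In that case
$$|J_jw|_{K_j}^2=\tfrac14(s-s')^2\le\tfrac34\big(s^2+c^2+(s'-c)^2\big)\le\tfrac34|w|^2,$$
so $\omega_0\le3/4$. However, $MK=(2I+K_2+K_2^{-1})/4$, and the eigenvalues of $K_2$ tend to $1$ and $\infty$ as $\tau\to\infty$. Hence $\kappa$ is unbounded.

*The number $N_E$ must count neighbors.* The statement of [9, Theorem 4] defines $N_E$ by neighbors, as we do. It also refers to a formula that counts nontrivial intersections of the local Schwarz subspaces, and that count can be too small.

Let the dofs be the entries of an $m\times m$ array, $m\ge2$. Let the substructures be its rows and columns, with no interior dofs and no constraints. Put $A=I+\tau\mathbf 1\mathbf 1^T$ with $\tau>0$. Take $K_i=A^{-1}$, $W_i=I$ on the rows, and $K_i=A$, $W_i=0$ on the columns. Then $MK=I+A\otimes A$. A row with one prescribed entry $\xi$ has minimal energy $\xi^2/(1+\tau)$, and we obtain
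$$\lambda_{\min}=2,\quad\lambda_{\max}=1+(1+\tau m)^2,\quad\omega_0=\omega_1=1+(1+\tau)(1+\tau m),\quad N_E=m+1.$$
Distinct local Schwarz subspaces intersect trivially here, yet for $\tau=1$ the ratio $\kappa/\omega_0$ grows like $m$.

In this example, $\lambda_{\max}/(N_E\,\omega_0)\to m/(m+1)$ as $\tau\to\infty$. So the upper eigenvalue bound in Theorem 1 cannot be improved by a constant factor.

## 5 Condition number bounds for finite elements

### 5.1 The model problem and its discretization

Consider the operator $-\operatorname{div}(\alpha\nabla u)$, with $0<\alpha_0\le\alpha\le\alpha_1$, on a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, $d=2,3$. Homogeneous Dirichlet conditions on a part of $\partial\Omega$ make $K$ positive definite.

The substructures $\Omega_i$ are closed simplices or parallelepipeds. They form a conforming, shape-regular, quasi-uniform mesh with maximal diameter $H$. Each is a union of Lagrange elements of fixed degree from a conforming, shape-regular, quasi-uniform mesh with maximal diameter $h$. A *face* has dimension $d-1$.

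Vectors are identified with finite element functions. Let $n_p$ be the number of substructures that contain the node $p$. The interior dofs are those with $n_p=1$, and $W_i$ is diagonal with entries $1/n_p$.

Put $L=1+\log(H/h)$. Constants $C$ depend only on $\alpha_0$, $\alpha_1$, the degree, and the regularity of the two meshes. In particular, $N_E\le C$. We use only the following standard facts, with their usual scaling: the Poincaré inequality, the $L^2$ trace inequality, $H^1$ extension from a simplex or cube, and equivalence of norms on one element.

### 5.2 A weighted inequality

The next lemma is a form of the classical logarithmic Hardy inequality. Its second part yields the discrete Sobolev inequality, cf. [1].

**Lemma 3** *Let $r$ be the distance to a point ($d=2$) or to a line ($d=3$). Let $g\in H^1(\mathbb R^d)$ have compact support in $\{r<b\}$, where $h\le b\le CH$. Then*
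$$\int\frac{g^2}{(h+r)^2}\le CL^2\int|\nabla g|^2,\qquad\quad \frac1{h^2}\int_{r\le h}g^2\le CL\int|\nabla g|^2 .$$

**Proof.** By density, we may take $g$ smooth. Along each ray of polar or cylindrical coordinates,
$$g(r)^2=\Big(\int_r^b\partial_sg\,ds\Big)^2\le\log\frac br\,\int_0^b|\nabla g|^2\,s\,ds .$$
Multiply by $r(h+r)^{-2}$, or by $rh^{-2}\mathbf 1_{r\le h}$, and integrate over $r$ and over all rays. The two bounds follow from
$$\frac1{h^2}\int_0^hr\log\frac br\,dr=\frac12\log\frac bh+\frac14,\qquad\quad\int_h^b\log\frac br\,\frac{dr}r=\frac12\log^2\frac bh .\qquad∎$$

### 5.3 Estimates for finite elements

**Theorem 4** *In the setting of Section 5.1, suppose that the coarse dofs satisfy (3) and (4) and include either*

*(a) the values at all shared substructure corners that are not Dirichlet nodes, with $d=2$, or*

*(b) the mean values over all shared faces, with $d=2$ or $3$.*

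*Then $\omega\le CL^2$, and so $\kappa\le C(1+\log^2(H/h))$.*

**Remark 5** This gives [9, Theorems 8 and 9]. We estimate $\omega$ because $\omega_0$, taken literally, can be infinite. For example, take a $3\times3$ block of square substructures away from the Dirichlet boundary, with corner constraints only and with nodes inside each side. Let $w_i$ be the constant $0$ on the central square $\Omega_j$, $1$ on the side squares, $-2$ on the diagonal squares, and $0$ elsewhere. Then $|w|=0$ and $C_jJ_jw=0$, but $J_jw$ is not constant.

**Proof of Theorem 4.** A tuple in $X$ with zero energy consists of constants that agree across faces, so it is zero. Hence the problems (10) are uniquely solvable, and the first part of Theorem 1 applies.

Fix a discrete harmonic $w\in X$ and an index $j$, and put $e^2=\sum_{k\in\mathcal N_j}|w_k|_{K_k}^2$. The function $J_jw$ is discrete harmonic, so it has the least energy among functions with its values at the shared nodes. By (7), these values are
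$$(J_jw)(p)=\sum_{i\ne j,\ p\in\Omega_i}\frac{w_j(p)-w_i(p)}{n_p}.$$
It therefore suffices to construct, for each $i\in\mathcal N_j\setminus\{j\}$, a finite element function $\varphi$ on $\Omega_j$ with energy at most $CL^2e^2$ whose values at the nodes $p\in\partial\Omega_j$ are
$$\varphi(p)=\begin{cases}(w_j(p)-w_i(p))/n_p,&p\in\Omega_i,\\0,&p\notin\Omega_i.\end{cases} \tag{14}$$
Such a function vanishes at the Dirichlet nodes.

*Step 1: extension of $w_j-w_i$.* Let $c_k$ be the mean of $w_k$ over $\Omega_k$. By the Poincaré inequality and $H^1$ extension, $w_k-c_k$ extends to a function $g_k\in H^1(\mathbb R^d)$, supported within distance $CH$ of $\Omega_k$, with $\int|\nabla g_k|^2\le C|w_k|_{K_k}^2$.

Let $\Lambda$ be the union of the corners ($d=2$) or of the closed edges ($d=3$) of $\Omega_j$. Put
$$\rho=h+\operatorname{dist}(\cdot,\Lambda),\qquad f=(c_j+g_j)-(c_i+g_i).$$
We claim that
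$$\int_{\Omega_j}f^2\rho^{-2}\le CL^2e^2. \tag{15}$$
The weight $\rho^{-2}$ is at most the sum of the weights $(h+r)^{-2}$ of the corners or edge lines of $\Omega_j$. So Lemma 3 bounds the contributions of $g_j$ and $g_i$, and direct integration gives $\int_{\Omega_j}\rho^{-2}\le CH^{d-2}L$. It remains to show that
$$H^{d-2}(c_j-c_i)^2\le CLe^2. \tag{16}$$

Suppose that $\Omega_k$ and $\Omega_l$ share a face. Let $\ell$ be the value at an endpoint of that face in case (a), and the mean over the face in case (b). Then $\ell(w_k)=\ell(w_l)$, both being zero at a Dirichlet corner. Moreover,
$$H^{d-2}\big(\ell(w_k)-c_k\big)^2\le CL\,|w_k|_{K_k}^2 .$$
In case (b), this follows from the trace and Poincaré inequalities. In case (a), the left-hand side is at most $Ch^{-2}\int_Tg_k^2$ for an element $T\subset\Omega_k$ at the corner, and the second part of Lemma 3 applies. The same bound holds for $l$, so
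$$H^{d-2}(c_k-c_l)^2\le CL\big(|w_k|_{K_k}^2+|w_l|_{K_l}^2\big).$$
Now $\Omega_i$ and $\Omega_j$ share a dof. The substructures that contain its node all belong to $\mathcal N_j$, and they are connected through faces because $\Omega$ is Lipschitz. Summing along such a chain proves (16), and hence (15).

*Step 2: extension of the weights.* We define $\theta(p)\in[0,1]$ at the nodes of $\Omega_j$. On $\Lambda$, put $\theta(p)=1/n_p$ if $p\in\Omega_i$, and $\theta(p)=0$ otherwise. Off $\Lambda$, put $\theta=0$ if $\Omega_i\cap\Omega_j$ is not a face. If it is a face $F$, put
$$\theta=\frac{\delta'}{2(\delta+\delta')}\quad\text{off }\Lambda,$$
where $\delta$ is the distance to $F$ and $\delta'$ is the distance to the union of the other faces of $\Omega_j$. Then, at every node of $\partial\Omega_j$, $\theta(p)$ equals $1/n_p$ if $p\in\Omega_i$, and zero otherwise.

For any two nodes $p,q$ of an element $T\subset\Omega_j$,
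$$|\theta(p)-\theta(q)|\le Ch/\max_T\rho. \tag{17}$$
If $\operatorname{dist}(T,\Lambda)\le h$, this holds because $\rho\le3h$ on $T$. Otherwise $\rho\le3\operatorname{dist}(T,\Lambda)$ on $T$, and only the case of a face needs checking. There $|\nabla\theta|\le1/(\delta+\delta')$, and $\operatorname{dist}(\cdot,\Lambda)\le C(\delta+\delta')$ by the shape regularity of $\Omega_j$. This gives (17).

*Step 3: the product.* At the nodes of $\Omega_j$, let $f_p=w_j(p)-w_i(p)$ if $p\in\Omega_i$. Otherwise let $f_p$ be the mean of $f$ over the ball of radius $h$ about $p$. Define $\varphi$ by $\varphi(p)=\theta(p)f_p$. Then (14) holds.

For an element $T\subset\Omega_j$, let $m_T$ be the mean of $f$ over $T$, and let $B_T$ be a ball of radius $2h$ centered in $T$. For $k=i,j$, the Poincaré inequality shows that the means of $g_k$ over any two elements or balls of radius $h$ inside $B_T$ differ by at most $Ch^{1-d/2}\|\nabla g_k\|_{L^2(B_T)}$. By equivalence of norms, the same bound holds for the difference between a nodal value of $w_k$ and its mean on an element of $\Omega_k$ inside $B_T$ that contains the node. Hence, for every node $p$ of $T$,
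$$h^{d-2}(f_p-m_T)^2\le C\int_{B_T}\big(|\nabla g_i|^2+|\nabla g_j|^2\big). \tag{18}$$

Fix a node $q$ of $T$ and write
$$\varphi(p)-\theta(q)m_T=\theta(p)(f_p-m_T)+\big(\theta(p)-\theta(q)\big)m_T .$$
Equivalence of norms, (17), (18), and $h^dm_T^2\le C\int_Tf^2$ give
$$\int_T|\nabla\varphi|^2\le Ch^{d-2}\max_{p}\big(\varphi(p)-\theta(q)m_T\big)^2\le C\int_{B_T}\big(|\nabla g_i|^2+|\nabla g_j|^2\big)+C\int_Tf^2\rho^{-2},$$
where the maximum is over the nodes of $T$. The balls $B_T$ have bounded overlap. Summing over $T$ and using (15), we obtain $|\varphi|_{K_j}^2\le CL^2e^2$. ∎
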